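\documentclass[reqno,12pt]{amsart}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Volatility in fractional Brownian markets]{A Short Proof of the Central Limit Theorem for Volatility in Fractional Brownian Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a stock price is driven by fractional Brownian motion, its volatility can be estimated by the rescaled sum of squared log returns. Lahiri and Sen (2017) showed that this estimator is asymptotically normal, for constant volatility when $0<H<3/4$ and for bounded time varying volatility when $1/2<H<3/4$. We obtain both results from one elementary inequality for a Gaussian vector with nonzero mean. The Wick correction in a log return is a weighted part of a row sum of the covariance matrix, so a single bound on row sums gives normality and also disposes of the correction. We prove as well that the limiting variance exists for every bounded measurable volatility, and we evaluate it.
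\end{abstract}
\maketitle

\section{\bf Introduction}

Fractional Brownian motion (fBm) is a standard way of bringing long memory into a model for stock prices. Elliott and van der Hoek (2003) and Biagini et al.\ (2004) developed the Wick It\^o Skorohod (WIS) calculus used for such markets. Option prices in these models depend on the volatility, which has to be estimated. Lahiri and Sen (2017) proved a central limit theorem for its quadratic variation estimator from high frequency data. For constant volatility they quote the limit theorem for the quadratic variation of fBm. For time varying volatility they use multiple Wiener integrals, Malliavin derivatives and the fourth moment theorem. In each case two further lemmas remove the terms produced by the Wick correction, which is the deterministic part of the log price.

For centered Gaussian processes the subject goes back to Guyon and Le\'on (1989) and Istas and Lang (1997). The simplest method we know is found in B\'egyn (2007, proof of Theorem 2) and, in general form, in Viitasaari (2015, Section 2.3). One diagonalizes the covariance matrix of the increments, bounds its eigenvalues by row sums, bounds the variance from below and applies Lindeberg's theorem. A mean is then added in a separate step, see for example Aza\"is et al.\ (2020, Section 3.4) for smooth means. For integrals with respect to fBm, Corcuera et al.\ (2006) found the limit law, including the form of its variance, for possibly random integrands that are H\"older continuous of order greater than $1/2$.

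Our aim is a short and complete proof of the limit theorems of Lahiri and Sen, namely Theorems 5.1, 5.2 and 5.3 of their arXiv version. Their option pricing formula is not discussed here. From the classical method we keep diagonalization and the row sum bound, and we shorten the rest in two ways. Firstly, we do not center the log returns. In the textbook formula for the characteristic function of a noncentral $\chi^2$ variable, the mean costs no more than its square, whatever the variance may be. So there is no cross term between noise and correction to estimate, and no need for Lindeberg's theorem, a lower bound on the variance or Slutsky's theorem. Secondly, the Wick correction is bounded by the same row sums as the eigenvalues. One computation then covers constant and time varying volatility together. Lahiri and Sen define the asymptotic variance as a limit, and we also supply the proof that this limit exists.

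Section \ref{model} states the assumptions and section \ref{cov} records the covariances. The theorem and its proof are in section \ref{est}. Section \ref{con} has some concluding comments.

\section{\bf Model}\label{model}

Let $B^H$ be fBm with known Hurst parameter $H$, that is, the continuous centered Gaussian process with $\E B^H_sB^H_t=\frac12(s^{2H}+t^{2H}-|t-s|^{2H})$. Its unit increments have correlations
\begin{equation}\label{rho}
\rho(r)=\tfrac12\left(|r+1|^{2H}+|r-1|^{2H}-2|r|^{2H}\right),\qquad r\in\mathbb Z.
\end{equation}
As in the theorems of Lahiri and Sen, the drift is zero and the time horizon is normalized to one. The stock price satisfies, in the WIS sense,
\begin{equation}\label{sde}
dS_t=\sigma_tS_t\,dB^H_t,\qquad S_0>0,\quad 0\le t\le1,
\end{equation}
where $\sigma$ is a deterministic measurable function with $|\sigma_t|\le K$. We always assume one of the following.
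\begin{itemize}
\item[(C)] Constant volatility: $\sigma_t=\sigma$ and $0<H<\frac34$.
\item[(V)] Time varying volatility: $\frac12<H<\frac34$, with no further condition on $\sigma$.
\end{itemize}
The price is observed at the times $t_k=k/N$, $k=0,\dots,N$.

\section{\bf Regarding the solution and its covariances}\label{cov}

We use two standard facts about the model. The first is that the solution of (\ref{sde}) is
\begin{equation}\label{sol}
S_t=S_0\exp\left(Z_t-\tfrac12\E Z_t^2\right),\qquad Z_t=\int_0^t\sigma_s\,dB^H_s,
\end{equation}
where the Wiener integrals $Z_t$ form a centered Gaussian process, see Biagini et al.\ (2004). In case (C), $Z=\sigma B^H$. The second is that for $H>\frac12$ and bounded measurable $f,g$,
\begin{equation}\label{iso}
\E\left[\int_0^1 f\,dB^H\int_0^1 g\,dB^H\right]=\int_0^1\!\!\int_0^1f(s)g(t)\kappa(s-t)\,ds\,dt,
\end{equation}
where $\kappa(x)=H(2H-1)|x|^{2H-2}>0$, see Nualart (2006, Section 5.1). Lahiri and Sen write this covariance as $\int_{\mathbb R}Mf\,Mg$, with an operator $M$ that we shall not need.

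By (\ref{sol}) the $k$th log return is $\eta_k-\frac12\delta_k$, where for $0\le j,k<N$ we put
\[
\eta_k=Z_{t_{k+1}}-Z_{t_k},\qquad \delta_k=\E Z_{t_{k+1}}^2-\E Z_{t_k}^2,\qquad c_{jk}=N^{2H}\E\eta_j\eta_k .
\]
If $\sigma\equiv1$, then $c_{jk}=\rho(j-k)$ and $\delta_k=t_{k+1}^{2H}-t_k^{2H}$. Passing to a general $\sigma$ multiplies the absolute values of these numbers by at most $K^2$. This is clear in case (C). In case (V) it holds because $\E\eta_j\eta_k$ and $\delta_k$ are the integrals of $\sigma_s\sigma_t\kappa(s-t)$ over $[t_j,t_{j+1}]\times[t_k,t_{k+1}]$ and over $[0,t_{k+1}]^2\setminus[0,t_k]^2$. Therefore
\begin{equation}\label{dom}
|c_{jk}|\le K^2|\rho(j-k)|,\qquad \sum_{k=0}^{N-1}|\delta_k|\le K^2 .
\end{equation}
The second difference (\ref{rho}) is $O(|r|^{2H-2})$, and $2H-2<-\frac12$. Hence
\begin{equation}\label{eps}
\sum_{r\in\mathbb Z}\rho(r)^2<\infty,\qquad \varepsilon_N:=\frac1{\sqrt N}\sum_{|r|<N}|\rho(r)|\longrightarrow0 .
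\end{equation}
This is the only place where $H<\frac34$ is used.

\section{\bf Estimation of volatility from high frequency data}\label{est}

The estimator of Lahiri and Sen and its centering are
\[
\hat\sigma^2=N^{2H-1}\sum_{k=0}^{N-1}\left(\log S_{t_{k+1}}-\log S_{t_k}\right)^2,\qquad
\tilde\theta_N=N^{2H-1}\sum_{k=0}^{N-1}\E\eta_k^2=\frac1N\sum_{k=0}^{N-1}c_{kk}.
\]
Note that $\tilde\theta_N=\sigma^2$ in case (C). Their asymptotic variance $\sigma^2_{H,2,*}$ is the limit of
\[
v_N=2N^{4H-1}\sum_{j,k=0}^{N-1}(\E\eta_j\eta_k)^2=\frac2N\sum_{j,k=0}^{N-1}c_{jk}^2 .
\]

\subsection{Constant and time varying $\sigma$}

\begin{theorem}\label{main}
Assume (C) or (V). As $N\to\infty$,
\[
\sqrt N(\hat\sigma^2-\tilde\theta_N)\Longrightarrow\mathcal N(0,v),\qquad\text{where}\quad
v=\lim_{N\to\infty}v_N=2\sum_{r\in\mathbb Z}\rho(r)^2\int_0^1\sigma_x^4\,dx .
\]
The variables $X_N=\sqrt N\big(N^{2H-1}\sum_k\eta_k^2-\tilde\theta_N\big)$ have the same limit law.
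\end{theorem}

\begin{proof}
The vector $Y$ with coordinates $Y_k=N^{H-1/4}(\eta_k-\frac12\delta_k)$ is Gaussian, with mean $m_k=-\frac12N^{H-1/4}\delta_k$ and covariance matrix $A_{jk}=c_{jk}/\sqrt N$. With $|\cdot|$ the Euclidean norm,
\[
\sqrt N(\hat\sigma^2-\tilde\theta_N)=|Y|^2-\tr A,\qquad v_N=2\tr A^2 .
\]
Let $R=\max_k\sum_j|A_{kj}|$. By (\ref{dom}), $R\le K^2\varepsilon_N$.

The same number $R$ controls the mean. Since $Z_{t_k}=\sum_{j<k}\eta_j$, we have
\[
N^{2H-1/2}\delta_k=A_{kk}+2\sum_{j<k}A_{kj},
\]
which is at most $2R$ in absolute value. So, by (\ref{dom}) again,
\begin{equation}\label{mean}
|m|^2=\frac14\sum_kN^{2H-1/2}\delta_k^2\le\frac R2\sum_k|\delta_k|\le\frac{K^2R}2 .
\end{equation}
Lemma \ref{gauss} below now gives, for every real $u$,
\begin{equation}\label{bound}
\left|\E e^{iu\sqrt N(\hat\sigma^2-\tilde\theta_N)}-e^{-v_Nu^2/2}\right|
\le K^2\varepsilon_N\left(\tfrac12K^2|u|+\tfrac23v_N|u|^3\right).
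\end{equation}
Here $\varepsilon_N\to0$ by (\ref{eps}) and $v_N\to v$ by lemma \ref{var}, so L\'evy's continuity theorem gives the result. For $X_N$ apply the same argument to $Y-m$, whose mean is zero.
\end{proof}

\begin{lemma}\label{gauss}
Let $Y$ be any Gaussian vector in $\mathbb R^N$, with mean $m$ and covariance matrix $A$, and let $R=\max_k\sum_j|A_{kj}|$. For every real $u$,
\[
\left|\E e^{iu(|Y|^2-\tr A)}-e^{-u^2\tr A^2}\right|\le|u|\,|m|^2+\tfrac43|u|^3R\tr A^2 .
\]
\end{lemma}

\begin{proof}
The eigenvalues $\lambda_j$ of $A$ are nonnegative. They are at most $R$, as one sees by reading $Ax=\lambda_jx$ at a coordinate where $|x_k|$ is largest. In an orthonormal eigenbasis the coordinates of $Y$ are independent with laws $\mathcal N(b_j,\lambda_j)$, where $\sum_jb_j^2=|m|^2$. For $\xi\sim\mathcal N(b,\lambda)$, $\lambda\ge0$, the usual Gaussian integral is
\[
\E e^{iu\xi^2}=\exp\left(-\frac12\log(1-2iu\lambda)+\frac{iub^2}{1-2iu\lambda}\right),
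\]
with the principal logarithm. Put $g(x)=-\log(1-ix)-ix+x^2/2$. Multiplying over the coordinates, we get $\E e^{iu(|Y|^2-\tr A)}=e^{\psi}$ with
\[
\psi=-u^2\tr A^2+\sum_j\frac{iub_j^2}{1-2iu\lambda_j}+\frac12\sum_jg(2u\lambda_j).
\]
For real $x$ we have $|1-ix|\ge1$. As $g(0)=0$ and $g'(x)=-ix^2/(1-ix)$, this also gives $|g(x)|\le|x|^3/3$. Thus
\[
|\psi+u^2\tr A^2|\le|u|\,|m|^2+\tfrac43|u|^3\sum_j\lambda_j^3\le|u|\,|m|^2+\tfrac43|u|^3R\tr A^2 .
\]
Since $|e^\psi|\le1$, both $\psi$ and $-u^2\tr A^2$ lie in the half plane $\operatorname{Re}z\le0$. There the exponential function is $1$-Lipschitz, and the lemma follows.
\end{proof}

\subsection{The limiting variance}

\begin{lemma}\label{var}
Assume (C) or (V). Then $v_N\to2\sum_{r\in\mathbb Z}\rho(r)^2\int_0^1\sigma_x^4\,dx$ and $\tilde\theta_N\to\int_0^1\sigma_x^2\,dx$.
\end{lemma}

\begin{proof}
Put $c_{jk}=0$ if an index is outside $\{0,\dots,N-1\}$. Writing $k=\lfloor Nx\rfloor$, we have
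\[
v_N=2\sum_{r\in\mathbb Z}\int_0^1c_{k,k+r}^2\,dx,\qquad\tilde\theta_N=\int_0^1c_{kk}\,dx .
\]
By (\ref{dom}), (\ref{eps}) and dominated convergence, it suffices to show that $c_{k,k+r}\to\sigma_x^2\rho(r)$ for each $r$ and almost every $x\in(0,1)$. For large $N$ we have $0\le k+r<N$, and in case (C) the two sides are then equal. In case (V) a change of variables in (\ref{iso}) gives
\[
c_{k,k+r}=\int_0^1\!\!\int_r^{r+1}\sigma_{(k+y)/N}\,\sigma_{(k+z)/N}\,\kappa(y-z)\,dz\,dy,
\]
and the positive kernel has integral $\rho(r)$ over this square. By Lebesgue's differentiation theorem, almost every $x$ satisfies, for all fixed $L$,
\[
\int_{-L}^L|\sigma_{(k+y)/N}-\sigma_x|\,dy\le N\int_{|s-x|\le(L+1)/N}|\sigma_s-\sigma_x|\,ds\longrightarrow0 .
\]
For such $x$ the bounded factor $\sigma_{(k+y)/N}\,\sigma_{(k+z)/N}$ tends to $\sigma_x^2$ in measure on the square. Dominated convergence completes the proof.
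\end{proof}

\section{\bf Conclusions}\label{con}

Asymptotic normality of the volatility estimator comes from the single estimate $R\le K^2\varepsilon_N$. Lemma \ref{gauss} takes the place of the limit theorems used in earlier proofs, and the line (\ref{mean}) takes the place of the four remainder lemmas of Lahiri and Sen. The argument also yields the explicit bound (\ref{bound}) for every sample size.

\subsection{Future directions}
\begin{enumerate}
\item For time varying $\sigma$ the comparison (\ref{dom}) rests on the positivity of $\kappa$. It would be useful to find the weakest regularity of $\sigma$ that can replace it when $H<\frac12$.
\item Lemma \ref{gauss} needs Gaussian log returns. We do not know an equally short proof when the volatility depends on $B^H$.
\end{enumerate}

\subsection{Comments}
\begin{itemize}
\item A deterministic drift $\mu\in L^2[0,1]$ may be allowed in (\ref{sde}). It adds $N^{H-1/4}\int_{t_k}^{t_{k+1}}\mu_s\,ds$ to $m_k$. By the Cauchy--Schwarz inequality the added vector has squared norm at most $N^{2H-3/2}\int_0^1\mu_s^2\,ds$. So $|m|\to0$ still holds, and theorem \ref{main} is unchanged.

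\item In case (C) the variance is $2\sigma^4\sum_r\rho(r)^2$, which is the general formula in Theorem 5.2 of Lahiri and Sen (2017) evaluated at constant $\sigma$. The expanded expression printed in their Theorem 5.1 has incorrect coefficients. At $H=\frac12$ it equals $6\sigma^4$, whereas independent increments give $2\sigma^4$.

\item Lemma \ref{var} shows that $\tilde\theta_N$ converges, contrary to a remark in their Section 5.4. Hence $\hat\sigma^2$ is consistent for the integrated volatility $\int_0^1\sigma_x^2\,dx$. For $\sigma_t=0.4\,t^{0.3}$ this integral is $0.1$, in agreement with their Table 4.

\item In case (V), $c_{kk}$ is a weighted average of $\sigma_s\sigma_t$ over $[t_k,t_{k+1}]^2$. If $\sigma$ is H\"older continuous of order $\beta>\frac12$, it follows that $\tilde\theta_N-\int_0^1\sigma_x^2\,dx=O(N^{-\beta})$. The estimator in theorem \ref{main} may then be centered at the integrated volatility, as in Corcuera et al.\ (2006).
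\end{itemize}

\end{document}
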